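# The price of unbiasedness in model–equivalence testing based on the characteristic function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equivalence hypotheses of symmetry, homogeneity and independence defined by squared weighted distances between characteristic functions, the weight being a symmetric probability density. For every law that satisfies the model exactly, we determine the smallest threshold that a possibly randomized test can certify from $n$ observations if the test is to be exactly unbiased over all laws. Up to constants depending only on the level and the power, it is $s/n+R_n/n+1/n^2$. Here $s$ is the $L_2$ norm of the centred kernel and $R_n$ is the expected supremum of the empirical witness function. The middle term is due to unbiasedness alone. For Gaussian data with covariance $I_d/d$, $d\ge n^2$, and a stable or Laplace weight, tests of level $\alpha$ certify symmetry or homogeneity at thresholds of order $n^{-2}$, whereas unbiased tests require order $n^{-3/2}$.

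## 1. Introduction

Unbiasedness is a classical concern in bioequivalence. The standard two one-sided tests procedure can have power far below its level when the two treatments coincide. Brown, Hwang and Munk [1] constructed an unbiased test that improves on it, so in that problem the bias can be removed without loss. For the parametric theory we refer to [2, 3].

Chen, Meintanis and Zhu [4] carried equivalence testing over to symmetry, homogeneity and independence. Given a characteristic function (CF) distance $D(Q)$ between the law $Q$ of the data and the model, they test

$$\mathcal H_0: D(Q)\ge\Delta\qquad\text{against}\qquad \mathcal H_1: D(Q)<\Delta. \tag{1}$$

Their guarantees are limits for a fixed law and a fixed threshold: the rejection probability is to approach $\alpha$ on the boundary $D(Q)=\Delta$ and one under the alternative. They also mention thresholds that shrink with the sample size. The finite-sample form of their requirement is unbiasedness. We ask how small $\Delta$ can be if this requirement is met exactly.

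Without unbiasedness, the order of the answer is suggested by earlier work. Blanchard and Fermanian [5] show that the Hilbert–Schmidt norm of the covariance governs tests on the norm of a mean, with upper bounds for bounded data and matching lower bounds for Gaussian data. Chhor and Carpentier [6] obtain local rates for multinomials. Worst-case lower bounds for estimating kernel distances are in [7]. For (1) itself, Liu and Gandy [8] find that the normal approximation fails for small thresholds and propose asymptotically valid bootstrap tests.

On the side of exact tests, analytic methods for similar tests go back to Wijsman [9] and Linnik [10]. Hoeffding [11] characterized the statistics with constant expectation under linear moment constraints, and leave-one-out tests of this form for a scalar mean are developed in [12, 13]. McCormack [14] characterizes the existence of unbiased multinomial tests through their power polynomials. These works do not give separation rates for unbiased tests of (1).

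We obtain that rate for each of the three models, at every law in the model. The main result is a lower bound, Theorem 3.1, which shows that unbiased tests are limited by a supremum norm, although (1) involves only a Hilbert norm. Theorem 3.2 gives a matching test. The resulting loss relative to level-$\alpha$ tests can be a factor of order $\sqrt n$ in the threshold.

Section 2 introduces the quantities that determine the rate, and Section 3 states the bounds and specifies the test. Section 4 works out Gaussian examples and Section 5 concludes. Proofs are in the Appendix.

## 2. Population measures and test criteria

### 2.1. Population measures

We make the following assumption throughout.

**(A)** Each weight function is a probability density that is symmetric around zero.

Write $\varphi$ for a CF. The distances for symmetry, homogeneity and independence are

$$D^{(\mathcal S)}=\int(\operatorname{Im}\varphi_X)^2w,\qquad D^{(\mathcal H)}=\int|\varphi_X-\varphi_Y|^2w,$$

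$$D^{(\mathcal I)}=\iint|\varphi_{X,Y}(t_1,t_2)-\varphi_X(t_1)\varphi_Y(t_2)|^2w_1(t_1)w_2(t_2)\,dt_1dt_2 .$$

The data are $n$ independent copies of $X$ in the first case and of $(X,Y)$ in the other two. For homogeneity, $X$ and $Y$ are independent. The laws are otherwise unrestricted. For independence we put $w=w_1\otimes w_2$.

Let $e(x)\in L_2(w)$ be the function $t\mapsto\cos(t^\top x)+\sin(t^\top x)$. By (A), $\langle e(x),e(x')\rangle=C_w(x-x')$, where $C_w$ is the CF of $w$. The kernel formulae of [4, §3] can then be written as

$$D(Q)=\|\mathbb E_QW\|^2,\qquad \|W\|\le2, \tag{2}$$

with $W$ as in the table below. For independence, $W$ uses two observations.

| Model | $W$ | $Z$ | $\xi(z)$ |
|---|---|---|---|
| $\mathcal S$ | $\{e(X)-e(-X)\}/2$ | $X$ | $\{e(x)-e(-x)\}/2$ |
| $\mathcal H$ | $e(X)-e(Y)$ | $X$ | $e(x)-\mathbb E_Pe(X)$ |
| $\mathcal I$ | $\{e(X)-e(X')\}\otimes\{e(Y)-e(Y')\}/2$ | $(X,Y)$ | $\{e(x)-\mathbb E_Pe(X)\}\otimes\{e(y)-\mathbb E_Pe(Y)\}$ |

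### 2.2. Two characteristics of a law

Let $P$ be a law *in the model*, that is, one under which symmetry, homogeneity or independence holds exactly. For homogeneity we identify $P$ with the common law of $X$ and $Y$. The last column of the table satisfies $\mathbb E_P\xi(Z)=0$ and $\|\xi(z)\|\le4$.

Put $h(z,z')=\langle\xi(z),\xi(z')\rangle$. For $Z_1,Z_2,\ldots$ independent with law $P$, define

$$s=\{\mathbb E\,h(Z_1,Z_2)^2\}^{1/2},\qquad R_n=\mathbb E\sup_u\Big|\frac1n\sum_{i=1}^nh(u,Z_i)\Big|. \tag{3}$$

The average in (3) is the empirical witness function. The supremum is over the whole sample space, not just the support of $P$. By Jensen's inequality $nR_n$ is nondecreasing, and by the Cauchy–Schwarz inequality

$$R_n\le16\,n^{-1/2}. \tag{4}$$

### 2.3. Test criteria

A test is a measurable function $\psi$ of the data with values in $[0,1]$, and $\pi(Q)=\mathbb E_Q\psi$ is its rejection probability. We say that the test

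- has *level* $\alpha$ if $\pi\le\alpha$ throughout $\mathcal H_0$;
- is *unbiased* if it has level $\alpha$ and $\pi\ge\alpha$ throughout $\mathcal H_1$;
- is *similar* if $\pi(Q)=\alpha$ whenever $D(Q)=\Delta$.

Fix $0<\alpha<\beta<1$. A test *certifies* $\Delta$ at $P$ if $\pi(P)\ge\beta$.

## 3. Bounds and specification of the test

All statements in this section hold under (A), for each of the three models, in every dimension, and for all $n\ge1$ and $\Delta>0$.

**Theorem 3.1.** *There is an absolute constant $K$ such that every unbiased or similar test of (1) satisfies*

$$|\pi(P)-\alpha|\le K\,\frac{1+ns+n^2\Delta}{nR_n}$$

*at every law $P$ in the model with $R_n>0$.*

**Remark 1.** The bound has the following informal reading. One extra observation, placed where the empirical witness function is largest, moves the usual $U$-statistic by about $R_n/n$. That location depends on the rest of the sample, so a level-$\alpha$ test need not guard against it. The power of a similar test, however, satisfies a polynomial identity that extends to complex measures, and this ties the test to such samples.

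We now specify a test that attains the bound. For a symmetric matrix $G$ with zero diagonal, set

$$\Gamma(G)^2=(\mathbf 1^\top G\mathbf 1)^2+\|G\mathbf 1\|^2+\|G\|_F^2 .$$

Take independent copies $W_1,\ldots,W_m$ of $W$. Let $G_{ij}=\langle W_i,W_j\rangle$ for $i\ne j$, let $G_{ii}=0$, and put $V=m^2\Delta$. For $I\subset\{1,\ldots,m\}$ let $G_I$ be the corresponding submatrix and

$$S_I=\sup_{a\in\mathcal W}\Big|\sum_{k\in I}\langle a,W_k\rangle\Big|,$$

where $\mathcal W$ is the set of all possible values of $W$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. With $I_{ij}=\{1,\ldots,m\}\setminus\{i,j\}$, define

$$g(I)=\chi\Big(\frac{\Gamma(G_I)^2}{V^2}\Big)\,2^{-|I|}\sum_{J\subset I}1\{S_J\le V\},\qquad T=\sum_{i\ne j}(\Delta-G_{ij})\,g(I_{ij}). \tag{5}$$

Since $g(I_{ij})$ is independent of $(W_i,W_j)$, (2) gives

$$\mathbb E_QT=m(m-1)\{\Delta-D(Q)\}\,\mathbb E_Q\,g(I_{12}). \tag{6}$$

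This is a leave-two-out version of the device in [11–13]. The purpose of the particular $g$ in (5) is that, when $V\ge1$, *every* sample satisfies $|T|\le K_0V$ for an absolute constant $K_0$ (Lemma A.4).

Divide the data into $L$ blocks, each giving $m=\lfloor n/(2L)\rfloor$ copies of $W$. For each block, toss a coin with success probability $1/2+T/(2K_0V)$. Apply to the $L$ tosses the randomized size-$\alpha$ binomial test of success probability $1/2$ against larger values. This last step is the random rounding of Schlag [15]. If $\Delta>4$, the null hypothesis is empty and we take $\psi\equiv1$ instead. Otherwise, if $m<2$ or $V<1$, we take $\psi\equiv\alpha$.

**Theorem 3.2.** *This test is unbiased and similar. There are $L$ and $K$, depending only on $(\alpha,\beta)$, such that it certifies $\Delta$ at every $P$ in the model for which $\Delta\ge Kr_n(P)$, where*

$$r_n(P)=\frac sn+\frac{R_n}n+\frac1{n^2}.$$

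To complete the picture we need a benchmark for tests that are only required to have level $\alpha$. Its order is the one suggested by [5, 6]. We include a proof because we need it at every $P$ and for all three models.

**Proposition 3.3.** *Let $r_n^0(P)=s/n+1/n^2$. There are $c,K>0$, depending only on $(\alpha,\beta)$, such that for every $P$ in the model:*

*(i) if $\Delta\le c\,r_n^0(P)$, no level-$\alpha$ test certifies $\Delta$ at $P$;*

*(ii) if $\Delta\ge Kr_n^0(P)$, a level-$\alpha$ test not depending on $P$ does so.*

Together these results determine the smallest threshold for unbiased tests.

**Theorem 3.4.** *There are $c,K>0$, depending only on $(\alpha,\beta)$, such that for every $P$ in the model:*

*(i) if $\Delta\le c\,r_n(P)$, no unbiased test certifies $\Delta$ at $P$, even one designed for this $P$;*

*(ii) if $\Delta\ge Kr_n(P)$, an unbiased test not depending on $P$ does so.*

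**Remark 2.** Unbiasedness therefore costs only a constant factor exactly when $R_n=O(s+1/n)$. By (4), this holds as soon as $n\ge s^{-2}$. The loss is thus invisible in asymptotics with a fixed weight and a fixed law having $s>0$. Again by (4), the ratio $r_n/r_n^0$ is at most of order $\sqrt n$. The next section shows that this order is reached.

## 4. Examples

Suppose that

$$C_w(x)=\int e^{-\lambda\|x\|^2}F(d\lambda),$$

where $F$ is a fixed probability measure on $(0,\infty)$. This covers both families used in [4]: the stable kernels $\exp(-\|x\|^\gamma)$, $0<\gamma\le2$, and the Laplace kernels $(1+\|x\|^2)^{-\gamma}$, $\gamma>0$. Let $X\sim\mathcal N(0,I_d/d)$, so that typical distances between observations are of order one.

**Example 1.** *Symmetry and homogeneity.* Let $P$ be the law of $X$.

**Example 2.** *Independence.* Let $P$ be the law of $(X,Y)$, where $Y$ is independent of $X$, has a fixed nondegenerate law, and is given a fixed weight of the above type.

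**Corollary 4.1.** *In both examples $s\asymp d^{-1/2}$ and $R_n\asymp n^{-1/2}$, with constants free of $n$ and $d$. The smallest certifiable thresholds therefore have the following orders.*

| Dimension | Level-$\alpha$ tests | Unbiased tests |
|---|---|---|
| $d\le n$ | $1/(n\sqrt d)$ | $1/(n\sqrt d)$ |
| $n\le d\le n^2$ | $1/(n\sqrt d)$ | $n^{-3/2}$ |
| $d\ge n^2$ | $n^{-2}$ | $n^{-3/2}$ |

The two classes separate when the dimension passes the sample size. For small $\Delta$ and $d\ge1/\Delta$, a level-$\alpha$ test needs of order $\Delta^{-1/2}$ observations, and an unbiased test needs of order $\Delta^{-2/3}$.

## 5. Conclusions

The asymptotic guarantees sought in [4] can be replaced by exact ones, valid for all laws and all sample sizes. At a law in the model, this leaves useful power down to thresholds of order $r_n(P)$ and no further. In contrast with classical bioequivalence, removing the bias may cost a power of the sample size.

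The lower bound uses exactness over all laws, including those with atoms, and makes no claim about approximately unbiased tests. The test (5) serves to show that the bound is sharp. It is randomized, and we do not claim that it is convenient to compute.

## Appendix

We write $\lesssim$ for an inequality up to an absolute constant, and $\mu f=\int f\,d\mu$. Inner products are extended *bilinearly* to complex vectors.

### Preliminaries

Let $G$ be the Gram matrix of vectors $v_1,\ldots,v_m$ of norm at most $4$, with its diagonal set to zero. The full Gram matrix has operator norm at most $16+\|G\|_F$, so

$$\sum_i\langle a,v_i\rangle^2\le\|a\|^2(16+\|G\|_F). \tag{7}$$

If the $v_i$ are i.i.d. and centred, then

$$\mathbb E\,\Gamma(G)^2=4m(m-1)\,\mathbb E\langle v_1,v_2\rangle^2. \tag{8}$$

We also use the following consequence of the Hanson–Wright inequality [16]. If $U$ has independent centred real coordinates bounded by an absolute constant, and $H$ is real symmetric with zero diagonal, then $\|U^\top HU\|_{L_k}\lesssim k\|H\|_F$ for $k\ge1$. The same holds for complex coordinates, by applying it to $\operatorname{Re}U$, $\operatorname{Im}U$ and their sum.

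There are finitely supported signed measures $\nu_l$, of mass zero and total variation norm at most $2$, such that

$$\nu_l\xi\to0\ \text{ weakly in }L_2(w),\qquad\|\nu_l\xi\|\to1. \tag{9}$$

For symmetry and homogeneity take $\nu_l=(\delta_{x_l}-\delta_{-x_l})/\sqrt2$ with $\|x_l\|\to\infty$. Then $\nu_l\xi$ is the function $\sqrt2\sin(t^\top x_l)$, and (9) follows from the Riemann–Lebesgue lemma. For independence take the product of two such measures. By (9), the range of $\xi$ spans an infinite-dimensional space, and $\|\xi(z_0)\|\ge1/3$ for some $z_0$.

Fix $P$ in the model. By the *linear problem* we mean (1) with $D(Q)$ replaced by $\theta(Q)=\|Q\xi\|^2$, where $Q$ is an arbitrary law of $Z$.

**Lemma A.1.** *A test of (1) induces a test in the linear problem with the same power at $P$. Its sample size and threshold are $(n,\Delta)$ or $(2n,16\Delta)$. The induced test has level $\alpha$ if the original one does, and it is similar if the original one is unbiased or similar.*

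**Proof.** For symmetry the two problems coincide. For homogeneity, simulate the second sample from $P$.

For independence, two observations from $Q$ allow us to simulate one from

$$Q'=\tfrac14Q+\tfrac14Q_X\otimes Q_Y+\tfrac12P .$$

Write $\xi=\xi_1\otimes\xi_2$ and $m_j=Q\xi_j$. Under $Q'$ the cross-covariance of $e(X)$ and $e(Y)$ is

$$\tfrac14Q\xi+\tfrac14m_1\otimes m_2-\tfrac12m_1\otimes\tfrac12m_2=\tfrac14Q\xi .$$

Hence $D(Q')=\theta(Q)/16$, and $P'=P$.

In each case level, unbiasedness and similarity are inherited. Finally, an unbiased test in the linear problem is similar. Indeed, if $\theta(Q)=\Delta$, then $(1-\varepsilon)Q+\varepsilon P$ is an alternative, and its power is continuous in $\varepsilon$. ∎

### Proof of Theorem 3.1

By Lemma A.1 and the monotonicity of $nR_n$, it suffices to treat a similar test $\psi$ in the linear problem. We may assume $\Delta<1/9$, since otherwise the bound is trivial by (4).

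**Lemma A.2.** *Let $\mu$ be a finite complex linear combination of probability measures, with total mass $M\ne0$ and $\langle\mu\xi,\mu\xi\rangle=\Delta M^2$. Then $\int(\psi-\alpha)\,d\mu^{\otimes n}=0$.*

**Proof.** By homogeneity take $M=1$. Then $\mu$ belongs to a family $\mu_x=P+\sum_kx_k(P_k-P)$, where the $P_k$ are probability measures. Enlarge the list so that $P_1=\delta_{z_0}$ and the quadratic form $\theta(x)=\langle\mu_x\xi,\mu_x\xi\rangle$ has rank at least two.

Let $b_j(x)$ be the homogeneous part of degree $j$ of $\int(\psi-\alpha)\,d\mu_x^{\otimes n}$. Define the rational functions

$$b_{\rm e}=\sum_jb_{2j}(\Delta/\theta)^j,\qquad b_{\rm o}=\sum_jb_{2j+1}(\Delta/\theta)^j .$$

If $x$ has positive coordinates and is close to $(1,0,\ldots,0)$, the point $\sqrt{\Delta/\theta(x)}\,x$ gives a probability measure on the boundary. By similarity, $b_{\rm e}+\sqrt{\Delta/\theta}\;b_{\rm o}=0$ on an open set.

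If $b_{\rm o}\not\equiv0$, then $\theta$ is the square of a rational function. By unique factorization it is then the square of a linear form, contrary to its rank. So $b_{\rm o}\equiv b_{\rm e}\equiv0$. At a complex $x$ with $\theta(x)=\Delta$, the integral equals $b_{\rm e}(x)+b_{\rm o}(x)=0$. ∎

For $m\ge n$, let $\Phi_m(z_1,\ldots,z_m)$ be the average of $\psi-\alpha$ over all ordered selections of $n$ of its arguments. Put $\Phi_m=0$ for $m<n$. The core of the proof is the following deterministic inequality.

**Lemma A.3.** *Fix points $z_1,\ldots,z_N$ and $u$. Let $G$ have off-diagonal entries $h(z_i,z_j)$ and zero diagonal, and put*

$$V=1+N^2\Delta+\Gamma(G),\qquad S=\Big|\sum_ih(u,z_i)\Big| .$$

*If $S>0$ and $A$ is a uniformly random subset of $\{1,\ldots,N\}$, then $|\mathbb E\,\Phi_{|A|}(z_A)|\lesssim V/S$.*

**Proof.** Since $|\Phi_m|\le1$, we may assume that $S/V$ exceeds a large absolute constant. Choose $\sigma=\pm1$ so that the numbers $a_i=\sigma h(u,z_i)$ sum to $S$. By (7), $\sum_ia_i^2\lesssim V$. For $y\in\mathbb C^N$ put

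$$\ell(y)=\sum_ia_iy_i,\qquad q(y)=\sum_{i,j}\{\Delta-h(z_i,z_j)\}y_iy_j .$$

*Step 1: a polynomial identity.* By (9) we can choose $l'=l'(l)\ge l$ so that $\langle\nu_l\xi,\nu_{l'}\xi\rangle\to0$. For $x,r\in\mathbb C$ consider

$$\mu_l=\sum_iy_i\delta_{z_i}+x\,v_l+r\,\nu_{l'},\qquad v_l=\sigma(\delta_u-P)+\mathrm i\,\|\xi(u)\|\,\nu_l .$$

Both $v_l$ and $\nu_{l'}$ have mass zero and total variation norm at most $10$. The mass of $\mu_l$ is therefore $M=\sum_iy_i$. The imaginary part of $v_l$ is chosen so that $\langle v_l\xi,v_l\xi\rangle\to0$. Consequently, coefficient by coefficient,

$$\Delta M^2-\langle\mu_l\xi,\mu_l\xi\rangle\ \longrightarrow\ q(y)-2x\ell(y)-r^2 . \tag{10}$$

The polynomials $\int(\psi-\alpha)\,d\mu_l^{\otimes n}$ in $(y,x,r)$ have bounded degree and bounded coefficients. Along a subsequence they converge to a polynomial $b(y,x,r)$. The roots in $r$ of the left side of (10) converge to those of the right side. So Lemma A.2 shows that $b=0$ whenever $M\ne0$ and $r^2=q-2x\ell$.

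Define entire functions $B_{k,j}$, finitely many of them nonzero, by

$$b(y,x,r)\sum_{m\ge n}\frac{M^{m-n}}{m!}=\sum_{k,j}B_{k,j}(y)\frac{x^kr^j}{k!\,j!}.$$

Before the passage to the limit, the left side equals $\sum_m\frac1{m!}\int\Phi_m\,d\mu_l^{\otimes m}$. The coefficient of $y^A=\prod_{i\in A}y_i$ in $B_{k,j}$ is thus the limit of

$$\int\Phi_{|A|+k+j}(z_A,\cdot)\,d\big(v_l^{\otimes k}\otimes\nu_{l'}^{\otimes j}\big).$$

It follows that

$$\big|[y^A]B_{k,j}\big|\le10^{k+j},\qquad[y^A]B_{0,0}=\Phi_{|A|}(z_A). \tag{11}$$

Averaging the equation $b=0$ over the two roots $\pm r$ gives

$$\sum_{k,j\ge0}\frac{B_{k,2j}(y)}{k!\,(2j)!}\,x^k(q-2x\ell)^j=0. \tag{12}$$

By continuity this holds for all $x$ and $y$.

*Step 2: elimination of $x$.* The substitution $x=q/(2\ell)$ would remove all terms with $j\ge1$, but it is singular where $\ell=0$. We apply instead the linear map on polynomials in $x$ that sends $x^k$ to $c_{k,0}$, where

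$$c_{0,0}=1,\qquad c_{k,0}=\Big(\frac q2\Big)^k\int_0^1\frac{t^{k-1}}{(k-1)!}e^{-t\ell}\,dt\quad(k\ge1).$$

Let $c_{k,j}$ be the image of $x^k(q-2x\ell)^j$. Integration by parts gives

$$c_{k,1}=qc_{k,0}-2\ell c_{k+1,0}=q\,(q/2)^ke^{-\ell}/k! .$$

Expanding $(q-2x\ell)^{j-1}$, we obtain for $j\ge1$

$$c_{k,j}=q^j(q/2)^ke^{-\ell}\sum_{i=0}^{j-1}\binom{j-1}i\frac{(-\ell)^i}{(k+i)!}.$$

Since $(k+i)!\ge k!\,i!$ and $|\ell|^i/i!\le2^ie^{|\ell|/2}$,

$$|c_{k,j}|\le\frac{3^j|q|^{k+j}}{k!}\,e^{-\operatorname{Re}\ell+|\ell|/2}\qquad(j\ge1). \tag{13}$$

Identity (12) becomes an identity between entire functions of $y$:

$$\sum_{k,j}\frac{B_{k,2j}\,c_{k,j}}{k!\,(2j)!}=0. \tag{14}$$

*Step 3: squarefree coefficients.* We sum the coefficients of all squarefree monomials in (14). These are unchanged if the terms $y_i^2$ are dropped from $q$. From now on, therefore, $q(y)=y^\top Hy$, where $H_{ij}=\Delta-G_{ij}$ for $i\ne j$ and $H_{ii}=0$.

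Let $\zeta_1,\ldots,\zeta_N$ be independent copies of $2e^{\mathrm i\omega}$, independent of $A$, where $\omega$ has density $(1+\cos\omega)/(2\pi)$ on $[-\pi,\pi]$. Then $\mathbb E\zeta_i=1$ and $\mathbb E\zeta_i^k=0$ for $k\ge2$. Put $Y_i=\zeta_i1\{i\notin A\}$.

For an entire function $f$, the conditional expectation $\mathbb E[f(Y)\mid A]$ is the sum of the coefficients $[y^{A'}]f$ over all sets $A'$ disjoint from $A$. The squarefree coefficients of a product $Bf$ therefore sum to $2^N\mathbb E\{([y^A]B)f(Y)\}$. With (11) and (14), this gives

$$|\mathbb E\,\Phi_{|A|}(z_A)|\le\sum_{(k,j)\ne(0,0)}\frac{10^{k+2j}}{k!\,(2j)!}\,\mathbb E|c_{k,j}(Y)|. \tag{15}$$

*Step 4: estimates.* The $Y_i$ are i.i.d., bounded by $2$, and have mean $1/2$. With $\tilde Y=Y-\mathbf 1/2$,

$$q(Y)=\tfrac14\mathbf 1^\top H\mathbf 1+\tilde Y^\top H\mathbf 1+\tilde Y^\top H\tilde Y,\qquad\ell(Y)=S/2+a^\top\tilde Y .$$

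Each of $|\mathbf 1^\top H\mathbf 1|$, $\|H\mathbf 1\|$ and $\|H\|_F$ is at most $V$, and $\|a\|^2\lesssim V$. The inequalities of Hoeffding and Hanson–Wright give an absolute $K_1$ such that, for $k\ge1$ and $t\ge0$,

$$\|q(Y)\|_{L_k}\le K_1kV,\qquad\mathbb E\,e^{t|a^\top\tilde Y|}\le4e^{K_1t^2V}. \tag{16}$$

Consider first $j=0$. If $S\ge8K_1V$, the Cauchy–Schwarz inequality yields

$$\mathbb E|c_{k,0}(Y)|\le2(2K_1kV)^k\int_0^1\frac{t^{k-1}}{(k-1)!}e^{-tS/4}\,dt\le2\Big(\frac{8K_1kV}S\Big)^k .$$

These terms contribute at most $2\sum_{k\ge1}(80eK_1V/S)^k\lesssim V/S$ to (15).

For $j\ge1$, note that

$$\sum_{k,j}\frac{(10|q|)^k}{(k!)^2}\frac{(300|q|)^j}{(2j)!}\le e^{24\sqrt{|q|}},\qquad-\operatorname{Re}\ell+\frac{|\ell|}2\le-\frac S4+\frac32|a^\top\tilde Y| .$$

The first bound in (16) implies $\mathbb E\exp\{|q|/(2eK_1V)\}\le2$. Also $48\sqrt{|q|}\le|q|/(2eK_1V)+O(V)$. By (13), (16) and the Cauchy–Schwarz inequality, the terms with $j\ge1$ contribute at most $\exp\{-S/4+O(V)\}$. For $S/V$ large this is at most $e^{-S/8}\le8V/S$. ∎

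To finish the proof of the theorem, let $N=2n$ and draw $Z_1,\ldots,Z_N$ from $P$. Lemma A.3 holds for every $u$, so it holds with $S=\sup_u|\sum_ih(u,Z_i)|$. We have $\mathbb ES=NR_N\ge nR_n$, and (8) gives $\mathbb EV\lesssim1+ns+n^2\Delta$.

The Efron–Stein inequality [17, Theorem 3.1] states that $\operatorname{Var}S\le\sum_i\mathbb E(S-S_i')_+^2$, where $S_i'$ is computed with $Z_i$ replaced by an independent copy. Evaluating at a near maximizer $u$, and using (7) and $\mathbb E\,h(u,Z)^2\le16s$, we get

$$\operatorname{Var}S\le\mathbb E\sup_u\sum_i\big\{h(u,Z_i)^2+\mathbb E\,h(u,Z)^2\big\}\lesssim1+ns .$$

The expectation of $\Phi_{|A|}(Z_A)$ is $\mathbb P(|A|\ge n)\{\pi(P)-\alpha\}$, and $\mathbb P(|A|\ge n)\ge1/2$. Split according to whether $S\ge\mathbb ES/2$. Lemma A.3 and Chebyshev's inequality give

$$|\pi(P)-\alpha|\lesssim\frac{1+ns+n^2\Delta}{\mathbb ES}+\frac{1+ns}{(\mathbb ES)^2}.$$

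This proves the theorem when $\mathbb ES\ge1$. When $\mathbb ES<1$ the theorem is trivial. ∎

### Proof of Theorem 3.2

**Lemma A.4.** *If $m\ge2$ and $V=m^2\Delta\ge1$, the statistic (5) satisfies $|T|\le K_0V$ on every sample, with $K_0$ absolute.*

**Proof.** The terms containing $\Delta$ sum to at most $V$. Put $\chi_{ij}=\chi(\Gamma(G_{I_{ij}})^2/V^2)$ and $\tilde G_{ij}=G_{ij}\chi_{ij}$, with $\tilde G_{ii}=0$.

Let $J$ be a uniformly random subset of $\{1,\ldots,m\}$. Set $\varepsilon_k=1$ for $k\in J$ and $\varepsilon_k=-1$ otherwise. Then

$$\Big|\sum_{i\ne j}G_{ij}g(I_{ij})\Big|=\Big|\mathbb E\Big[1\{S_J\le V\}\sum_{i\ne j}\tilde G_{ij}(1-\varepsilon_i)(1-\varepsilon_j)\Big]\Big|\le2\,\mathbb P(S_J\le V)^{1/2}\,\Gamma(\tilde G), \tag{17}$$

because the inner sum has second moment $(\mathbf 1^\top\tilde G\mathbf 1)^2+4\|\tilde G\mathbf 1\|^2+2\|\tilde G\|_F^2$.

If all $\chi_{ij}$ vanish, we are done. Otherwise relabel so that $\Gamma(G_{I_{12}})\le\sqrt2V$. Write $B=G\mathbf 1$ and $A=\mathbf 1^\top G\mathbf 1$, assume $|B_1|\ge|B_2|$, and put $\lambda=1+|B_1|/V$. Applying (7) to $I_{12}$ gives $\sum_{k\le m}\langle a,W_k\rangle^2\lesssim V$ for every $a\in\mathcal W$. In particular, the first two rows of $G$ have squared norms $\lesssim V$. Hence

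$$\|G\|_F\lesssim V,\qquad\Gamma(G)\lesssim\lambda V .$$

The sum $\sum_{k\in J}\langle W_1,W_k\rangle$ has a mean of modulus at least $(\lambda-5)V/2$. By Hoeffding's inequality, for an absolute $c>0$,

$$\mathbb P(S_J\le V)\lesssim e^{-c\lambda^2}. \tag{18}$$

It remains to bound $\Gamma(\tilde G)$. Direct expansion gives $\Gamma(G_{I_{ij}})^2=\Gamma(G)^2+d_i+d_j+d_{ij}$, where

$$d_i=-4AB_i+3B_i^2-2(GB)_i-(G^2)_{ii},$$

$$d_{ij}=8B_iB_j+4AG_{ij}-6G_{ij}(B_i+B_j)+4G_{ij}^2+2(G^2)_{ij}.$$

Both $(d_i)$ and $(d_{ij})$ have Euclidean norm $\lesssim\Gamma(G)^2\lesssim\lambda^2V^2$.

Put $\chi_0=\chi(\Gamma(G)^2/V^2)$ and $b_i=\chi(\{\Gamma(G)^2+d_i\}/V^2)-\chi_0$. Since $\chi'$ and $\chi''$ are bounded,

$$\chi_{ij}=\chi_0+b_i+b_j+\rho_{ij},\qquad|b_i|\lesssim\frac{|d_i|}{V^2},\qquad|\rho_{ij}|\lesssim\frac{|d_id_j|}{V^4}+\frac{|d_{ij}|}{V^2}.$$

Thus $\|b\|\lesssim\lambda^2$ and $\|\rho\|_F\lesssim\lambda^4$. Now

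$$\mathbf 1^\top\tilde G\mathbf 1=\chi_0A+2b^\top B+\sum_{i\ne j}G_{ij}\rho_{ij},\qquad(\tilde G\mathbf 1)_i=(\chi_0+b_i)B_i+(Gb)_i+\sum_{j\ne i}G_{ij}\rho_{ij}.$$

Together with $\|\tilde G\|_F\le\|G\|_F$, the Cauchy–Schwarz inequality gives $\Gamma(\tilde G)\lesssim\lambda^4V$. By (18), the right side of (17) is $\lesssim\lambda^4e^{-c\lambda^2/2}V\lesssim V$. ∎

The coins are therefore well defined. By (6), their success probability is at most $1/2$ under $\mathcal H_0$, equals $1/2$ on the boundary, and is at least $1/2$ under $\mathcal H_1$. The power of the binomial test is monotone, so our test is unbiased and similar.

Let $P$ be in the model. Every element of $\mathcal W$ is a combination $\sum_ac_a\xi(z_a)$ with fixed coefficients satisfying $\sum_a|c_a|\le2$. When $W$ is drawn under $P$, each $z_a$ has law $P$. Hence

$$\mathbb E_P\langle W_1,W_2\rangle^2\le16s^2,\qquad\mathbb E_PS_J\le4nR_n . \tag{19}$$

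By (8) and Markov's inequality, $\mathbb E_P\,g(I_{12})\ge1-(8ns+4nR_n)/V$.

Take $K=256L^2$ and suppose $\Delta\ge Kr_n(P)$. If $\Delta>4$ the power is one. Otherwise $n\ge4L$, so $m\ge\max\{2,n/(4L)\}$ and $V\ge16(1+ns+nR_n)$. Then $\mathbb E_P\,g(I_{12})\ge1/2$, and by (6) each coin succeeds with probability at least $1/2+1/(8K_0)$. A number $L$ depending only on $(\alpha,\beta)$ now gives power at least $\beta$. ∎

### Proof of Proposition 3.3

**(i)** By Lemma A.1 we may work in the linear problem. If $3\sqrt\Delta\le1$, the law $(1-3\sqrt\Delta)P+3\sqrt\Delta\,\delta_{z_0}$ is null. So in all cases

$$\pi(P)\le\alpha+3n\sqrt\Delta . \tag{20}$$

We show that for $0<\varepsilon<1$,

$$\varepsilon ns\ge1540\quad\Longrightarrow\quad\pi(P)\le\alpha+\varepsilon+\frac{n\Delta}{\varepsilon s}. \tag{21}$$

Part (i) follows with $\varepsilon=(\beta-\alpha)/3$, from (21) when its condition holds and from (20) otherwise.

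We use a discrete form of Eldan's stochastic localization [18]. Given $Q$, let $f=\xi-Q\xi$, and let $f_t$ be its value at the frequency $t$. Then $|f_t|\le16$. Put

$$\Sigma_Q=Q(f\otimes f),\qquad s_Q=\|\Sigma_Q\|_{HS},\qquad\eta(Q)=\langle\Sigma_Q,\Sigma_P\rangle_{HS}/s .$$

Then $0\le\eta(Q)\le s_Q$ and $\eta(P)=s$. For small $\delta>0$ consider the laws $Q^\pm=(1\pm\delta f_t)Q$. Let $\operatorname{Av}$ denote the average over the sign and over $t\sim w$. Uniformly in $Q$,

$$\operatorname{Av}\theta(Q^\pm)=\theta(Q)+\delta^2s_Q^2,\qquad\operatorname{Av}\pi(Q^\pm)\ge\pi(Q)-\delta^2ns_Q/2-O_n(\delta^4).$$

For the second relation, the coefficient of $\delta^2$ is $\mathbb E_Q[\psi\sum_{i<j}\langle f(Z_i),f(Z_j)\rangle]$, and the sum has mean zero and variance $\binom n2s_Q^2$.

Next,

$$\Sigma_{Q^\pm}=\Sigma_Q\pm\delta\,Q(f_t\,f\otimes f)-\delta^2Q(f_tf)\otimes Q(f_tf).$$

Since $\Sigma_P$ is positive semidefinite, $\eta(Q^\pm)=\eta(Q)(1\pm\delta a-\delta^2b)$ with $|a|\le16$ and $0\le b\le256$. If $\eta(Q)>0$ and $\delta$ is small, it follows that $\operatorname{Av}\{1/\eta(Q^\pm)\}\le(1+768\delta^2)/\eta(Q)$.

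Define

$$\Lambda(Q)=\pi(Q)+\frac{n\theta(Q)}{\varepsilon s}-\frac{\varepsilon s}{\eta(Q)}.$$

On the set $\{\theta<\Delta,\ \eta\ge\varepsilon s\}$, which contains $P$, these estimates give for small $\delta$

$$\operatorname{Av}\Lambda(Q^\pm)-\Lambda(Q)\ge\delta^2(\varepsilon ns/2-768)-O_n(\delta^4)\ge\delta^2 .$$

Starting from $P$, repeatedly choose a step that increases $\Lambda$ by at least $\delta^2$. Since $\Lambda$ is bounded above, we reach a first $Q$ outside the set, and there $\theta(Q)\le\Delta+O(\delta)$. Either $Q$ is null or $\varepsilon s/\eta(Q)>1$. In both cases $\pi(Q)-\varepsilon s/\eta(Q)\le\alpha$. The inequality $\Lambda(P)\le\Lambda(Q)$ gives (21) as $\delta\to0$.

**(ii)** If $\Delta>4$, always reject. Otherwise take $m=\lfloor n/2\rfloor$ copies of $W$, and put $\kappa=\alpha/32$ and $\tau=\kappa m\Delta$. If $m^2\Delta<4/\kappa^2$, never reject. In the remaining case, let $U_1$ and $U_2$ be the averages of $G_{ij}$ and $G_{ij}^2$ over $i\ne j$. Reject when $U_1\le\Delta/2$ and $U_2\le\tau^2/2$.

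Write $D=D(Q)$ and $v^2=\mathbb E_QG_{12}^2$, and note that $\mathbb E_Q\langle a,W\rangle^2\le v\|a\|^2$. The variance formula for $U$-statistics gives

$$\operatorname{Var}U_1\le\frac{4Dv}m+\frac{4v^2}{m^2},\qquad\operatorname{Var}U_2\le\frac{16v^3}m+\frac{64v^2}{m^2}.$$

Under $\mathcal H_0$, apply Chebyshev's inequality to $U_1$ if $v\le\tau$ and to $U_2$ if $v>\tau$. In both cases the rejection probability is at most $16\kappa+16\kappa^2\le\alpha$.

Under $P$ we have $D=0$, and $v\le4s$ by (19). Markov's inequality bounds the probability of not rejecting by a multiple of $s^2/(\kappa m\Delta)^2$. For $K$ large, the condition $\Delta\ge Kr_n^0(P)$ excludes the case in which we never reject and makes this bound at most $1-\beta$. ∎

### Proof of Theorem 3.4

Part (ii) is Theorem 3.2. For (i), let $K\ge1$ be the constant of Theorem 3.1 and put $K'=3K/(\beta-\alpha)$.

If $nR_n\ge K'(1+ns)$, then $r_n\le2R_n/n$. Theorem 3.1 gives $\pi(P)\le\alpha+(\beta-\alpha)/3+2Kc$, which is less than $\beta$ for small $c$. Otherwise $r_n\le(1+K')r_n^0$, and Proposition 3.3(i) applies. ∎

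### Proof of Corollary 4.1

Let $X,X'$ be jointly Gaussian, each with law $\mathcal N(0,I_d/d)$, and with cross-covariance $\rho I_d/d$. Then

$$\mathbb E\,C_w(X-X')=k(\rho):=\int\{1+4\lambda(1-\rho)/d\}^{-d/2}F(d\lambda).$$

For $|\rho|<1$ and all $d$, we have $k'(\rho)\ge c_F:=\int2\lambda e^{-12\lambda}F(d\lambda)>0$.

Consider Example 1. Here $\mathbb E\,h(X,X')$ equals $\{k(\rho)-k(-\rho)\}/2$ for symmetry and $k(\rho)-k(0)$ for homogeneity. Take $u=n^{-1/2}\sum_iX_i$ in (3). Each pair $(u,X_i)$ has $\rho=n^{-1/2}$, so $R_n\ge c_Fn^{-1/2}$. The reverse inequality is (4).

Differentiating the joint density at $\rho=0$ gives, for independent $X$ and $X'$,

$$c_F\le k'(0)=\mathbb E[h(X,X')\,d\,X^\top X']\le s\sqrt d .$$

For the upper bound on $s$, write $C_w(x)=c(\|x\|^2)$. The function $c$ is convex and decreasing with values in $[0,1]$, so $|c(r)-c(2)|\le|r-2|/2$. In both models $h$ is an orthogonal projection of $C_w(X-X')-c(2)$. Since $\|X-X'\|^2\sim2\chi_d^2/d$, we obtain $s^2\le2/d$.

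In Example 2, $h=h_Xh_Y$ is the product of the two homogeneity kernels. Since $Y$ is nondegenerate and its weight is positive, $\mathbb E\,h_Y(Y_1,Y_2)^2>0$. Hence $s\asymp d^{-1/2}$, and there is a $y_0$ with $\mathbb E|h_Y(y_0,Y)|>0$.

Let $\sigma_i\in\{-1,1\}$ be the sign of $h_Y(y_0,Y_i)$, and take $u=(n^{-1/2}\sum_i\sigma_iX_i,\ y_0)$ in (3). Conditioning on the $Y_i$ gives

$$R_n\ge\mathbb E\big[h_Y(y_0,Y_1)\{k(\sigma_1n^{-1/2})-k(0)\}\big]\ge c_Fn^{-1/2}\,\mathbb E|h_Y(y_0,Y)| .$$

With (4), this shows $R_n\asymp n^{-1/2}$. The table follows from Proposition 3.3 and Theorem 3.4. ∎
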